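# A restarted conjugate gradient method with sufficient descent and R-linear convergence on every coercive convex analytic function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear and superlinear rates for nonlinear conjugate gradient (CG) methods are usually derived from strong convexity or a nonsingular Hessian, and finite termination from a quadratic or conic structure. We show that the two-term recurrence needs neither. We give a deterministic rule for the CG parameter that uses only past iterates and gradients and satisfies the sufficient descent condition. Let $f$ be any convex real analytic function on $\mathbb R^n$ with bounded level sets. Whatever the rank of the Hessian at the minimizer, the method converges R-linearly under every strong Wolfe–Powell line search, and with R-order greater than one under exact line search. If $f$ is also a polynomial of degree $\nu$, then under exact line search the method terminates within $3n\binom{n+\nu}{n}$ iterations. For fixed $n\ge2$, the order $\nu^n$ is optimal among deterministic rules. No parameters between zero and the Fletcher–Reeves value, including AZPRP and its modifications A1 and A2, can have either of the two exact line search properties. The new rule stores the whole history and solves polynomial feasibility problems, so the results bound iterations and not arithmetic cost.

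**MSC:** 49M37; 65K05; 90C25; 90C30

**Keywords:** Conjugate gradient method; Strong Wolfe–Powell line search; Singular minimizer; Rate of convergence; Finite termination

## 1 Introduction

Our subject is the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Given $x_0$, a CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=g(x_k)$. The step size $\alpha_k>0$ will come from one of two line searches.

1. Exact line search, in which the minimum is assumed to be attained:
$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k).\tag{1.3}$$

2. Strong Wolfe–Powell (SWP) line search with $0<\delta<\sigma<1$, which may return any step such that
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.4}$$

The sufficient descent condition requires $g_k^Td_k\le-c\|g_k\|^2$ for a constant $c>0$.

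Write $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The classical parameters [1–4] are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Gilbert and Nocedal [5] analyzed the global convergence of $\max\{\beta_k^{PRP},0\}$. Dai and Liao [6] added a multiple of $-g_k^Ts_{k-1}$ to $\beta_k^{HS}$. The AZPRP formula [7] has a restart test based on $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$. To make it more efficient, Salleh, Almarashi and Alhawarat [8] combined it with the damping of Dai and Wen [9] and proposed, for $m>1$,

$$\beta_k^{A1}=\begin{cases}\dfrac{\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2},&\|g_k\|^2>\mu_k|g_k^Tg_{k-1}|,\\[3mm]-\mu_k\dfrac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},&\text{otherwise.}\end{cases}\tag{1.5}$$

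Their formula A2 has $d_{k-1}^Ty_{k-1}$ in place of $\|g_{k-1}\|^2$. The evidence for efficiency in [8] is numerical. It raises the question of how much efficiency can be proved when only $\beta_k$ is at our disposal.

At a minimizer with positive definite Hessian, restarted CG methods with exact line search converge $n$-step quadratically [10]. Without restarts the rate can be merely linear [11]. Recent linear rates also assume strong convexity or a positive definite Hessian [12, 13]. For general smooth convex functions, a hybrid of CG and the accelerated gradient method attains the sublinear bound $O(1/k^2)$ [14]. Outside the CG class, gradient descent with adaptive steps converges locally at a nearly linear rate under fourth-order growth [15]. Cutting-plane methods converge linearly on general convex functions [16], but their iterates are not constrained by (1.2).

Finite termination of CG methods has been extended from quadratics to nonlinear scalings of quadratics [17, 18] and to conic functions [19]. More recently, first-order methods have been studied as minimum-time control problems [20], and $\beta_k$ has been predicted by a model trained during the run [21].

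We know of no earlier CG method with a linear rate on all coercive convex analytic functions, or with termination on all coercive convex polynomials. Here *coercive* means that all level sets are bounded. Section 2 constructs a method with both properties, the second under exact line search. They are proved in Section 3. Section 4 gives lower bounds.

## 2 Motivation and the new formulas

The method works in cycles. Each cycle fits a convex polynomial to the gradients seen so far, finds CG parameters that minimize this polynomial exactly, and applies them to $f$. Either the cycle makes great progress, or it exposes an error in the polynomial. Since polynomials of bounded degree form a finite-dimensional space, the second outcome cannot occur many times in succession. This way of counting errors comes from online learning [22, 23].

A coercive convex polynomial or real analytic function is not affine on any line, so it is strictly convex.

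**Definition 2.1** Let $h$ be a coercive convex polynomial with $\nabla h(x)\ne0$. A *plan* for $h$ at $x$ consists of points $\hat z_0=x,\dots,\hat z_N$ with $N\le n$, unit vectors $\hat u_0,\dots,\hat u_{N-1}$, and real numbers $\lambda_1,\dots,\lambda_{N-1}$ such that:

- $\hat u_0$ is the direction of $-\nabla h(x)$, and $\hat u_i$ is the direction of $-\nabla h(\hat z_i)+\lambda_i\hat u_{i-1}$;
- $\hat z_{i+1}$ minimizes $h$ on the line $\hat z_i+\mathbb R\hat u_i$;
- $\nabla h(\hat z_i)\neq0$ for $i<N$, and $\nabla h(\hat z_N)=0$.

A plan always exists by Lemma 3.2. To follow it with an inexact line search, we adapt the two branches of (1.5). The first new formula makes the $i$th planned turn, with the damping of (1.5):

$$\beta_k^{T}=\pm\frac{\lambda_i\|g_k\|^2}{2|\lambda_i|\,|g_k^Td_{k-1}|+\|g_k\|^2\|d_{k-1}\|}.\tag{2.1}$$

The sign is $+$ if $d_{k-1}^T\hat u_{i-1}\ge0$ and $-$ otherwise.

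The second formula is used while the line search error $\psi_k=|g_k^Td_{k-1}|/\|d_{k-1}\|$ exceeds a tolerance $\omega\in(0,1)$:

$$\beta_k^{C}=-\frac{\|g_k\|^2}{\theta\,g_k^Td_{k-1}},\qquad \theta=(1-\sigma)\omega^2.\tag{2.2}$$

This is the restart branch of (1.5) with another positive weight in place of $\mu_k$. It makes the next iteration correct the error along almost the same line. It is never used under exact line search.

At the current iterate $x$, put

$$\gamma=\|g(x)\|,\qquad K=\lfloor\log_2(1/\gamma)\rfloor,\qquad p_q=(2q)^{n+4}+1.$$

**Definition 2.2** Let $2\le q\le K$ be an integer. A *model of order $q$* is a coercive convex polynomial $h$ of degree at most $p_q+1$ such that

$$\|\nabla h(x_j)-g_j\|\le K\|x_j-x\|^{p_q}\tag{2.3}$$

for all iterates $x_j$ so far, including $x$, and

$$\|\nabla^2h(y)\|\le K,\qquad(\nabla h(y)-\nabla h(z))^T(y-z)\ge\|y-z\|^q/K\tag{2.4}$$

for all $y,z$ in the closed ball $B(x,1/K)$.

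**Algorithm 2.1** Choose $x_0$, and stop whenever $g_k=0$. For $c=0,1,2,\dots$, run the following cycle from the current iterate $x$.

*Step 1.* If $c$ is odd, seek a coercive convex polynomial $h$ of least degree, not exceeding $c$, with $\nabla h(x_j)=g_j$ at all iterates so far. Set $\omega=\infty$. If $c\ge2$ is even, seek a model $h$ of least order $q$, and set $\omega=\gamma^{p_q}$.

*Step 2.* If $c=0$ or no $h$ exists, perform $n$ iterations, the first along $-g(x)$ and the others with $\beta_k^{A1}$, $m=2$. This ends the cycle.

*Step 3.* Otherwise take a plan for $h$ at $x$ and perform *legs* $i=0,\dots,N-1$. Leg $i$ begins with one iteration using $\beta_k=0$ if $i=0$, and $\beta_k^T$ if $i\ge1$. It continues with $\beta_k^C$ as long as $\psi_k>\omega$.

For a fixed degree, the conditions on $h$ and on the plan are first-order formulas over the reals. Quantifier elimination [24] therefore decides them and selects a solution in finitely many exact algebraic operations. Our results hold for every selection. The algorithm uses no constant that depends on $f$.

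## 3 The convergence properties

**Assumption 1** On the level set $\Omega=\{x:f(x)\le f(x_0)\}$, the function $f$ is bounded below and $g$ is Lipschitz continuous with constant $L$.

We first show that the algorithm is well defined. Let $\mathbb T=(S^1)^n$, with coordinates $(c_j,s_j)$ satisfying $c_j^2+s_j^2=1$. Let $\iota_j$ be the involution that changes the signs of $c_j$, of $s_j$ and, if $j<n$, of $c_{j+1}$. Call a map $F$ on $\mathbb T$ *equivariant* if $F\circ\iota_j=F$ for $j<n$ and $F\circ\iota_n=-F$. The next proof follows the parity proof of the Borsuk–Ulam theorem [25].

**Lemma 3.1** *Every continuous equivariant map $F:\mathbb T\to\mathbb R^n$ has a zero.*

*Proof* The $\iota_j$ commute. A product of distinct generators with least index $j$ negates $(c_j,s_j)$. Hence they generate a group $G$ of order $2^n$ that acts freely.

The functions $\phi_0=c_1\cdots c_n$ and $\phi_j=s_jc_{j+1}\cdots c_n$, $1\le j\le n$, are equivariant, and $\sum_{j=0}^n\phi_j^2=1$. The map $F_0=(\phi_1,\dots,\phi_n)$ vanishes exactly where all $s_j=0$. These $2^n$ points form one orbit. At each of them the Jacobian with respect to $(s_1,\dots,s_n)$ is diagonal with entries $\pm1$.

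Suppose $F$ has no zero. After uniform approximation and signed averaging over $G$, we may assume that $F$ is smooth. For $b_0,\dots,b_n\in\mathbb R^n$, consider on $\mathbb T\times[0,1]$ the map

$$(1-t)F_0+tF+t(1-t)\sum_{j=0}^n\phi_jb_j.$$

For $0<t<1$ it is a submersion in $(b_0,\dots,b_n)$. By the transversality theorem [26], we can choose these vectors so that zero is a regular value. The zero set is then a compact $G$-invariant one-dimensional manifold with boundary $F_0^{-1}(0)\times\{0\}$. Its quotient by $G$ is a compact one-dimensional manifold with exactly one boundary point, which is impossible. □

**Lemma 3.2** *Every coercive convex polynomial $h$ has a plan at every point $x$ other than its minimizer $z^*$.*

*Proof* For $w\ne0$, let $\Pi(y,w)$ be the minimizer of $h$ on $y+\mathbb Rw$. It is even in $w$, and it is continuous by strict convexity and coercivity. For a point of $\mathbb T$, define $w_0=-\nabla h(x)$, $z_1=\Pi(x,w_0)$ and

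$$w_j=c_jw_{j-1}-s_j\nabla h(z_j),\qquad z_{j+1}=\Pi(z_j,w_j),\qquad 1\le j\le n-1,$$

stopping if $z_j=z^*$. Since $\nabla h(z_j)\perp w_{j-1}$, each $w_j$ so defined is nonzero.

Suppose that $z^*$ is not reached for any point of $\mathbb T$. Then $z^*$ never lies on $z_n+\mathbb Rw_{n-1}$, so the continuous map

$$F=c_nw_{n-1}+s_n(z^*-z_n)$$

has no zero. For $j<n$, the involution $\iota_j$ negates $w_j$ and $c_{j+1}$, and fixes the other $w_i$ and all $z_i$. It thus fixes $F$, while $\iota_n$ negates $F$. This contradicts Lemma 3.1.

Take a sequence that reaches $z^*$. A step with $s_j=0$ changes neither the point nor the line, so we delete it. Each remaining $w_j$, $j\geq 1$, is a nonzero multiple of $-\nabla h(z_j)+\lambda u$, where $u$ is a unit vector along the preceding line and $\lambda\in\mathbb R$. This gives a plan. □

Put $\bar\sigma=\sigma(2-\sigma)<1$. We will use the elementary inequality

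$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|}.\tag{3.1}$$

**Lemma 3.3** *Under either line search, every direction of Algorithm 2.1 satisfies $g_k^Td_k\le-\frac12\|g_k\|^2$. If $\beta_k=\beta_k^C$, then $\psi_{k+1}\le\bar\sigma\psi_k$, and $d_k/\|d_k\|$ is within $2\omega^2$ of one of $\pm d_{k-1}/\|d_{k-1}\|$.*

*Proof* For (2.1) and the first branch of (1.5), we have $|\beta_kg_k^Td_{k-1}|\le\|g_k\|^2/2$. For (2.2) and the second branch of (1.5), we have $\beta_kg_k^Td_{k-1}\le0$; in the latter case we use $d_{k-1}^Ty_{k-1}>0$. This proves the first claim.

For (2.2), $g_k^Td_k=-(1+1/\theta)\|g_k\|^2$ and

$$\|d_k\|\ge|\beta_k|\,\|d_{k-1}\|=\|g_k\|^2/(\theta\psi_k).$$

Thus (1.4) gives $\psi_{k+1}\le\sigma(1+\theta)\psi_k\le\bar\sigma\psi_k$. Finally, (3.1) with $a=d_k$ and $b=\beta_kd_{k-1}$ gives the bound $2\theta\psi_k/\|g_k\|\le2\omega^2$. □

**Theorem 3.1** *Let Assumption 1 hold. Under either line search, Algorithm 2.1 stops at a stationary point, or the gradients at the starting points of the cycles tend to zero.*

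*Proof* By Lemma 3.3, $f(x_k)$ decreases and every cycle is finite. A cycle starts with $d_k=-g_k$. Under (1.4), $(1-\sigma)\|g_k\|^2\le y_k^Td_k\le L\alpha_k\|g_k\|^2$, so $f$ decreases by at least $\delta(1-\sigma)\|g_k\|^2/L$. Under (1.3), the ray stays in $\Omega$ up to its first stationary point, and on that segment the derivative along it is at most $-(1-L\alpha)\|g_k\|^2$. The decrease is then at least $\|g_k\|^2/(2L)$. Summing over the cycles proves the claim. □

### 3.1 The rate of convergence at a possibly singular minimizer

**Assumption 2** The iterates form an infinite sequence converging to a stationary point $x^*$. Near $x^*$, the function $f$ is $C^\infty$ and satisfies

$$(g(y)-g(z))^T(y-z)\ge c_0\|y-z\|^Q\tag{3.2}$$

for some $c_0>0$ and some integer $Q\ge2$.

A positive definite Hessian corresponds to $Q=2$. Assumption 2 is in force in the next three lemmas.

**Lemma 3.4** *Every sufficiently late even cycle uses a model of order at most $Q$.*

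*Proof* We regularize the Taylor polynomial, as in [27]. Let $p=p_Q$, which is odd. Choose $r\in(0,1]$ such that $B(x^*,2r)$ lies inside the neighborhood in Assumption 2. For $x\in B(x^*,r)$, let $T$ be the Taylor polynomial of $f$ at $x$ of degree $p$. There is $C_1>0$, independent of $x$, such that

$$\|\nabla^2T(y)-\nabla^2f(y)\|\le C_1\|y-x\|^{p-1}\quad\text{if }\|y-x\|\le r,$$

$$\|\nabla^2T(y)\|\le C_1\|y-x\|^{p-1}\quad\text{if }\|y-x\|\ge r.$$

Put $h(y)=T(y)+C_1\|y-x\|^{p+1}$. The Hessian of the added term is at least $(p+1)C_1\|y-x\|^{p-1}I$. Hence $h$ is a coercive convex polynomial, and $h-f$ is convex on $B(x,r)$. So (2.4) holds with $q=Q$ once $K$ exceeds a constant independent of $x$.

Moreover, $\|\nabla h(x_j)-g_j\|\le C_2\|x_j-x\|^p$, with $C_2$ independent of $j$ and $x$. For $\|x_j-x\|\le r$ this is Taylor's theorem. For the other iterates it follows from the boundedness of the $g_j$ and of the coefficients of $h$. Since $K\to\infty$ along the cycles, $h$ is eventually a model of order $Q$. □

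Let $e_k=f(x_k)-f(x^*)$. Convexity and smoothness near $x^*$ give $e_k\le\|g_k\|\|x_k-x^*\|$ and $\|g_k\|^2=O(e_k)$. Together with (3.2), this shows that for large $k$,

$$\frac{c_0}{Q}\|x_k-x^*\|^Q\le e_k\le\|g_k\|\le e_k^{1/3}.\tag{3.3}$$

Consider a cycle that starts with $e_k=\varepsilon$. Its *window* consists of that cycle and all later cycles that start with error greater than $\varepsilon^2$. From now on, $\varepsilon$ is smaller than a threshold that depends on the run but not on the window. Put $\Lambda=\log_2(1/\varepsilon)$.

By (3.3), every cycle in the window has

$$\varepsilon^2\le\gamma\le\varepsilon^{1/3},\qquad 2\le K\le2\Lambda.\tag{3.4}$$

All iterates of the window satisfy $\|g_k\|\le\varepsilon^{1/3}$. They lie within $O(\varepsilon^{1/Q})$ of each other, hence in the ball $B(x,1/K)$ of every cycle in the window.

For an order $q\le Q$, define

$$\tau=\varepsilon^3,\qquad a_i=(2q)^{n+1-i},\qquad\eta=\tau^{a_0}.$$

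Since $p_q\ge9a_0$, a cycle of order $q$ in the window has $\omega\le\eta$. Call such a cycle *accurate* if its model satisfies $\|\nabla h(x_k)-g_k\|\le\eta$ at all its iterates, including the last.

**Lemma 3.5** *An accurate cycle ends with error at most $\varepsilon^2$.*

*Proof* Let leg $i$ go from $z_i$ to $z_{i+1}$, and let $u_i$ be its first direction, normalized. Since $\psi_k\le1$, Lemma 3.3 bounds the number of correcting iterations in the leg by

$$J=1+\frac{\log(1/\omega)}{\log(1/\bar\sigma)}.\tag{3.5}$$

Under exact line search there are none. All steps have length at most 1, and $2J^2\omega^2\le\omega$ for small $\varepsilon$. Lemma 3.3 therefore gives

$$z_{i+1}=z_i+t_iu_i+\xi_i,\qquad|t_i|\le2,\qquad\|\xi_i\|\le\omega.\tag{3.6}$$

The last direction of the leg, normalized and suitably signed, is a vector $v_i$ with

$$\|v_i-u_i\|\le\omega,\qquad|g(z_{i+1})^Tv_i|\le\omega.\tag{3.7}$$

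By (2.3), $\nabla h(x)=g(x)$. By (2.4), $h(y)-h(x)\ge-\gamma/K+K^{-q-1}/q>0$ whenever $\|y-x\|=1/K$. As $h$ is convex and $h(\hat z_i)\le h(x)$, the planned points also lie in $B(x,1/K)$.

Put $E_i=\|z_i-\hat z_i\|+\|u_i-\hat u_i\|$, so that $E_0=0$. Suppose that $i<N$ and $E_i\le\tau^{a_i}$. Note that $\omega\le\eta\le\tau^{a_i}$ and $a_{i+1}\ge4$. By (3.6),

$$z_{i+1}-\hat z_{i+1}=t\hat u_i+\xi,\qquad|t|\le3,\qquad\|\xi\|\le3\tau^{a_i}.$$

The vector $\Delta=\nabla h(z_{i+1})-\nabla h(\hat z_{i+1})$ has norm at most 2 by (2.4). Since $\nabla h(\hat z_{i+1})\perp\hat u_i$, accuracy and (3.7) give $|\Delta^T\hat u_i|\le\eta+2\omega+E_i\le4\tau^{a_i}$. Hence (2.4) yields

$$\|z_{i+1}-\hat z_{i+1}\|^q\le K\Delta^T(t\hat u_i+\xi)\le18K\tau^{a_i}.$$

Write $g=g(z_{i+1})$ and $\hat g=\nabla h(\hat z_{i+1})$. Since $a_i/q=2a_{i+1}$, we obtain

$$\|z_{i+1}-\hat z_{i+1}\|\le18K\tau^{2a_{i+1}},\qquad\|g-\hat g\|\le19K^2\tau^{2a_{i+1}}.\tag{3.8}$$

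*Case 1:* $\|\hat g\|\le\tau$. Then $\|g\|\le2\tau\le\varepsilon^2$. The lemma follows from (3.3) and the monotonicity of $e_k$.

*Case 2:* $\|\hat g\|>\tau$. Then $i+1<N$ and $\|g\|\ge\tau/2$. The sign in (2.1) selects $v_i$, because $v_i^T\hat u_i>0$. With $\lambda=\lambda_{i+1}$, the vectors $u_{i+1}$ and $\hat u_{i+1}$ are the directions of

$$a=-g+\lambda v_i-\frac{2|\lambda|\,|g^Tv_i|}{\|g\|^2}\,g\qquad\text{and}\qquad b=-\hat g+\lambda\hat u_i.$$

By orthogonality, $\|b\|\ge\max\{\tau,|\lambda|\}$. So, however large $\lambda$ is,

$$\frac{\|a-b\|}{\|b\|}\le19K^2\tau^{2a_{i+1}-1}+2\tau^{a_i}+\frac{4\omega}{\tau}.$$

Now (3.1), (3.4) and (3.8) give $E_{i+1}\le68K^2\tau^{2a_{i+1}-1}\le\tau^{a_{i+1}}$, and the induction continues.

Case 1 occurs at the latest when $i+1=N$. □

**Lemma 3.6** *Let $q\le Q$ and $D_q=\binom{n+p_q+1}{n}$. A window contains at most $2D_q$ cycles of order $q$.*

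*Proof* Write $D=D_q$ and $p=p_q$. Suppose that there are $2D+1$ such cycles, with models $h_1,\dots,h_{2D+1}$ in chronological order. By Lemma 3.5, an accurate cycle is the last of its window. Hence each cycle $i\le2D$ has an iterate $w_i$ and a unit vector $v_i$ with

$$v_i^T(\nabla h_i(w_i)-g(w_i))>\eta.$$

Let $x$ be the starting point of the last of these cycles, and let $\rho=O(\varepsilon^{1/Q})$ be its distance from any earlier iterate of the window. Applying (2.3) and (2.4) to $h_{2D+1}$ gives

$$\rho^{q-1}/K\le K\rho^p+2\varepsilon^{1/3}.$$

For small $\varepsilon$ we have $K^2\rho^{p-q+1}\le1/2$. Thus $\rho^{q-1}\le4K\varepsilon^{1/3}$, and so $\rho\le\frac12\varepsilon^{1/(3q)}$. Any two iterates of the window up to $x$ are therefore within $\varepsilon^{1/(3q)}$ of each other. Since $p/(3q)\ge10a_0$, condition (2.3) gives

$$\|\nabla h_i(w_j)-g(w_j)\|\le\zeta:=2\Lambda\varepsilon^{10a_0},\qquad j<i\le2D+1.$$

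Consider the $2D\times2D$ matrix

$$W_{ij}=v_j^T\nabla(h_i-h_{2D+1})(w_j).$$

Its rank is at most $D$, the dimension of the space of polynomials of degree at most $p+1$. Its entries are at most 4 in absolute value, because $\|\nabla h_i\|\le2$ on the ball of cycle $i$. Furthermore, $W_{ii}\ge\eta-\zeta\ge\eta/2$, and $|W_{ij}|\le2\zeta$ for $j<i$.

Let $U$ be $W$ with the entries below the diagonal replaced by zero. Then $\|U\|\le8D$ and $\|U-W\|\le4D\zeta$. So at least $D$ singular values of $U$ are at most $4D\zeta$, and

$$(\eta/2)^{2D}\le\det U\le(32D^2\zeta)^D.$$

This says that $\varepsilon^{6a_0}\le256D^2\Lambda\varepsilon^{10a_0}$, which is false for small $\varepsilon$. □

**Theorem 3.2** *Let Assumption 2 hold for Algorithm 2.1.*

(i) *Under the SWP line search, $\limsup_k e_k^{1/k}\le\varrho$, where $\varrho<1$ depends only on $n$, $Q$ and $\sigma$.*

(ii) *Under exact line search, $e_k\le\exp(-c\,2^{k/\ell})$ for all large $k$, where $c>0$, and $\ell$ depends only on $n$ and $Q$.*

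*Thus $x_k\to x^*$ R-linearly in the first case, and with R-order at least $2^{1/\ell}$ in the second.*

*Proof* By Lemmas 3.4 and 3.6, a late window has at most $M=1+4\sum_{q=2}^QD_q$ cycles. Divide the tail of the run into consecutive windows starting at iterations $k_0<k_1<\cdots$. Put $\Lambda_j=\log_2(1/e_{k_j})$, so that $\Lambda_{j+1}\ge2\Lambda_j$.

Under exact line search a cycle has at most $n$ iterations. Hence $k_{j+1}-k_j\le\ell:=nM$, which proves (ii).

Under the SWP line search an odd cycle has at most $n$ iterations, and an even cycle at most $n(1+J)$. By (3.4), an even cycle of window $j$ has $\log_2(1/\omega)\le2p_Q\Lambda_j$. So (3.5) gives $k_{j+1}-k_j\le C\Lambda_j$ with $C=C(n,Q,\sigma)$. For $k_j\le k<k_{j+1}$,

$$k-k_0\le C(\Lambda_0+\dots+\Lambda_j)\le2C\Lambda_j.$$

Hence $e_k\le2^{-\Lambda_j}\le2^{-(k-k_0)/(2C)}$, which proves (i). The last assertion follows from (3.3). □

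**Theorem 3.3** *Let $f$ be convex, coercive and real analytic on $\mathbb R^n$. From every $x_0$, Algorithm 2.1 reaches the minimizer or converges to it. The convergence is R-linear under every SWP line search, and of R-order greater than one under exact line search.*

*Proof* The function $f$ is strictly convex, and Assumption 1 holds because $\Omega$ is compact. If the run is infinite, Theorem 3.1 and the monotonicity of $f(x_k)$ give convergence to the minimizer.

The Łojasiewicz inequality [28, Section 6] states that, on a compact set, a real analytic function $\Phi$ with nonempty zero set $Z$ satisfies $|\Phi|\ge c\,\mathrm{dist}(\cdot,Z)^Q$ for some $c>0$ and some integer $Q\ge2$. Apply it to $\Phi(y,z)=(g(y)-g(z))^T(y-z)$. This function is nonnegative and vanishes exactly when $y=z$, so (3.2) holds. Theorem 3.2 completes the proof. □

### 3.2 Finite termination on convex polynomials

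**Theorem 3.4** *Let $f$ be a coercive convex polynomial of degree $\nu$, and let $D=\binom{n+\nu}{n}$. Under exact line search, Algorithm 2.1 reaches the minimizer within $3nD$ iterations. If $\nu=2$, it does so within $n$ iterations.*

*Proof* If $\nu=2$, cycle 0 is the linear CG method. In general, let $\mathcal I$ be the affine space of polynomials of degree at most $\nu$ whose gradients agree with all gradients observed so far. It contains $f+\text{const}$, so $1\le\dim\mathcal I\le D$. Every odd cycle with $c\ge\nu$ selects some $h\in\mathcal I$, because $f$ is a candidate.

Suppose that $h$ still belongs to $\mathcal I$ at the end of that cycle. We claim that the cycle has followed its plan. If leg $i$ starts at $\hat z_i$ in the direction $\hat u_i$, then its endpoint is stationary along that line for $f$, and hence for $h$. By strict convexity the endpoint is $\hat z_{i+1}$. Since $\psi_k=0$, formula (2.1) then produces the direction $\hat u_{i+1}$. By induction the cycle ends at $\hat z_N$, where $g=\nabla h=0$.

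Thus each such cycle either terminates the algorithm or lowers $\dim\mathcal I$. There are at most $D$ of them. The run therefore has at most $\nu+2D\le3D$ cycles, each with at most $n$ iterations. □

## 4 Lower bounds and discussions

We compare the method with other formulas by means of lower bounds.

First, no rule converges superlinearly under every SWP line search. For $f(x)=\|x\|^2$, all directions in (1.2) are multiples of $x_0$, and the step $x_{k+1}=\sigma x_k$ satisfies (1.4).

Under exact line search, the FR, DY, AZPRP, A1 and A2 parameters all lie in $[0,\beta_k^{FR}]$. The next result shows that no formula or restart test confined to this interval can give Theorem 3.4 or the exact line search part of Theorem 3.3.

**Theorem 4.1** *Let $f=\varphi^2$, where $\varphi(x)=\frac12x^THx$ and $H$ is symmetric positive definite. Suppose that $x_0\ne0$ is not an eigenvector of $H$. There is $C>0$ such that, under exact line search, every sequence with $0\le\beta_k\le\beta_k^{FR}$ gives*

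$$f(x_k)\ge f(x_0)\,C^{-k}(k!)^{-4}\qquad\text{for all }k.$$

*In particular, the method does not terminate, and its R-order is not greater than one.*

*Proof* Put $r_k=Hx_k$, $\varphi_k=\varphi(x_k)$, $\tau_k=\varphi_k/\varphi_{k-1}$ and $p_k=d_k/(2\varphi_k)$. As long as $x_k\ne0$,

$$p_k=-r_k+b_kp_{k-1},\qquad0\le b_k\le\tau_k\|r_k\|^2/\|r_{k-1}\|^2.$$

Write $x_{k+1}=x_k+t_kp_k$. Exact line search gives $r_{k+1}^Tp_k=0$, $r_k^Tp_k=-\|r_k\|^2$ and $t_k\|r_k\|^2=2(\varphi_k-\varphi_{k+1})$.

We show by induction that $x_k\ne0$ and $r_k^Tr_{k-1}\le0$. For $k=1$, the gradients are orthogonal, and $x_1\ne0$ by the choice of $x_0$. If the claim holds for $k$, then

$$X_k:=-p_k^T(r_k-r_{k-1})=\|r_k\|^2-r_k^Tr_{k-1}-b_k\|r_{k-1}\|^2\ge(1-\tau_k)\|r_k\|^2>0.$$

Hence $r_{k+1}^Tp_{k-1}=t_kp_k^THp_{k-1}=-t_kX_k/t_{k-1}<0$. So $x_{k+1}\ne0$, and $r_{k+1}^Tr_k=b_kr_{k+1}^Tp_{k-1}\le0$.

By the Cauchy–Schwarz inequality,

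$$2\sqrt{\varphi_{k+1}\varphi_{k-1}}\ge r_{k+1}^Tx_{k-1}=2\varphi_{k+1}+t_kX_k\ge2(1-\tau_k)\varphi_k,$$

that is,

$$\tau_{k+1}\ge\tau_k(1-\tau_k)^2.\tag{4.1}$$

Next, $\|p_k\|^2=\|r_k\|^2+b_k^2\|p_{k-1}\|^2$ gives

$$\frac{\|p_k\|^2}{\|r_k\|^4}\le\sum_{j=0}^k\frac1{\|r_j\|^2}\le\frac{k+1}{2\lambda_{\min}(H)\varphi_k}.$$

Since $\varphi_k-\varphi_{k+1}=\|r_k\|^4/(2p_k^THp_k)$, it follows that $1-\tau_k\ge1/(\kappa k)$, where $\kappa$ is the condition number of $H$.

By (4.1), $1/\tau_{k+1}\le1/\tau_k+6$ if $\tau_k\le1/2$, and $1/\tau_{k+1}\le2\kappa^2k^2$ otherwise. As $\tau_1$ depends only on $H$ and $x_0$, we get $1/\tau_k=O(k^2)$ uniformly in the parameters. The bound follows from $f(x_k)=f(x_0)\prod_{j=1}^k\tau_j^2$. □

Finally, the order $\nu^n$ in Theorem 3.4 cannot be improved for any fixed $n\ge2$.

**Theorem 4.2** *Let $\nu\ge2$ be even. Consider any deterministic method that chooses a line through $x_k$ from the data $(x_j,f(x_j),g_j)$, $j\le k$, and minimizes $f$ exactly on it. For every $x_0$ there is a strongly convex polynomial of degree $\nu$ whose minimizer the method does not reach in fewer than*

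$$N_*=\frac1{n+1}\left[\binom{n+\nu-1}{n}-n(\nu-1)\right]$$

*iterations.*

*Proof* Let $\mathcal P$ be the space of polynomials of degree at most $\nu$. Call a subspace $\mathcal E\subset\mathcal P$ *full at $x$* if $\{\nabla h(x):h\in\mathcal E\}=\mathbb R^n$.

We first show that if $\dim\mathcal E>\binom{n+\nu-1}{n-1}$, then $\mathcal E$ is full at a dense set of points. The points where it is not full form an algebraic set, so it suffices to find one point where it is full. Suppose there is none, and take $x^\circ$ where the gradients span a space of maximal dimension. This dimension is constant near $x^\circ$. So there is a smooth nonvanishing vector field near $x^\circ$ along which every $h\in\mathcal E$ is constant. Take a hyperplane through $x^\circ$ transversal to this field. If $h\in\mathcal E$ vanishes on the hyperplane, then it vanishes near $x^\circ$, and hence identically. Restriction to the hyperplane is thus injective on $\mathcal E$, contrary to the dimension bound.

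Let $\mathcal U$ be the set of $f\in\mathcal P$ with $\nabla^2f(x)\succeq c(1+\|x\|^{\nu-2})I$ for all $x$ and some $c>0$. This set is open. The minimizer $x^*(f)$ is a smooth function on $\mathcal U$, with derivative $h\mapsto-\nabla^2f(x^*)^{-1}\nabla h(x^*)$. Given $x_0,\dots,x_k$, put

$$\mathcal E_k=\{h\in\mathcal P:h(x_j)=0,\ \nabla h(x_j)=0\text{ for }j\le k\}.$$

We claim that for each $k<N_*$ there is $f\in\mathcal U$ whose run has $\mathcal E_k$ full at $x^*(f)$. This implies $x^*(f)\notin\{x_0,\dots,x_k\}$ and proves the theorem.

For $k=0$, take $f=\|x-a\|^2+\|x-a\|^\nu$ with $a\ne x_0$. The quadratic forms in $x-x_0$ are already full at $a$.

Suppose the claim holds for $k$, and $k+1<N_*$. For small $h\in\mathcal E_k$, the function $f+h$ lies in $\mathcal U$. By uniqueness of line minimizers, it produces the same data up to $x_k$, and hence the same next line. Let $\mathcal E'$ consist of the elements of $\mathcal E_k$ whose gradient vanishes on that whole line. This imposes at most $n(\nu-1)$ further linear conditions, so

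$$\dim\mathcal E'\ge\binom{n+\nu}{n}-(k+1)(n+1)-n(\nu-1)>\binom{n+\nu-1}{n-1}.$$

The map $h\mapsto x^*(f+h)$ on $\mathcal E_k$ is a submersion at zero. We can therefore choose a small $h$ such that $\mathcal E'$ is full at $x^*(f+h)$. Wherever $x_{k+1}$ falls on the line, $\mathcal E'\subset\mathcal E_{k+1}$. So $f+h$ satisfies the claim for $k+1$. □

These comparisons count iterations only. Algorithm 2.1 keeps all past gradients, and its models have very high degree. The constants $\varrho$ and $2^{1/\ell}$ given by our proof are extremely close to one even for small $n$. We do not propose the algorithm as a competitor to A1 in storage or CPU time.

## 5 Conclusion

For coercive convex analytic functions, a singular Hessian does not force the CG recurrence to converge sublinearly. One sufficient descent rule, using only past iterates and gradients, converges R-linearly on all of them under every SWP line search. Under exact line search it has R-order greater than one, and it terminates on coercive convex polynomials in a number of iterations of optimal order in the degree, for fixed $n\ge2$. Both exact line search properties require parameters outside $[0,\beta_k^{FR}]$. Whether a formula with $O(n)$ storage can attain the same rates remains open.
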